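# Minimum-Cost Reconfiguration of Secure Multi-Layer Networks with Non-Decreasing Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network designed to resist link attacks must be reconfigured when nodes join or leave, links fail, or threat levels rise. We study the cheapest way to do this by removing some links and creating others. We assume that every pair of nodes must survive at least one attack and that no node degree decreases. Protected links stay in place, and parallel links and loops are allowed. We show that a minimum-cost reconfiguration can then be computed in polynomial time, for any existing network, any number of layers and any nonnegative removal costs. The problem becomes NP-hard if either of the first two assumptions is dropped. The proof rests on a structural theorem: the cut conditions of Frank's edge-connectivity augmentation problem, for all node pairs together, are equivalent to the existence of one single-commodity flow. Reconfiguration then reduces to weighted matching. When security levels and degrees are bounded, the problem remains polynomial if parallel links and loops are forbidden.

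**Index Terms:** Reconfiguration, Multi-Layer Networks, Security, Edge-Connectivity Augmentation, Matching

## I. Introduction

The devices of an Internet of Things (IoT) network are not equally critical. In a battlefield network, aerial vehicles may have to stay connected after nine links are jammed, while ground units need only survive five. Chen, Touati and Zhu [1] modeled this by giving each of two layers its own security level. They constructed minimum-cost resistant networks for a range of parameters.

Such a network is rarely built only once. The case studies in [1] show an optimal network adapting as units arrive and depart, and show how the optimum moves with the threat level. They do not determine how much of the deployed network has to be dismantled. Adding links is not always an answer, because a device has a limited number of ports and the enlarged network need not be optimal. The designer must also remove links in order to reuse their ports.

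Removal changes the nature of the problem. Deleting a link weakens every cut that it crosses, and it frees two ports that cannot be obtained separately. With heterogeneous security levels, the deficient cuts can also overlap in exponentially many ways.

The main contributions are as follows.

1. For any network and any pairwise requirements, we express all the cut conditions of edge-connectivity augmentation by a single flow problem of polynomial size (Proposition 2).
2. We solve minimum-cost reconfiguration in polynomial time when every security level is at least one, degrees do not decrease, protected links are fixed, and parallel links and loops are allowed (Proposition 3). For bounded levels and degrees we also solve it in simple networks (Proposition 4).
3. We apply this to find the minimum-link multi-layer network closest to a deployed one after arrivals, departures, failures and rising threats (Corollary 1).
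4. We show that the problem is NP-hard if degrees may decrease or if a layer may have security level zero (Proposition 5).

### A. Related Work

Design from scratch against attacks is studied in [1]–[3], and minimum-link synthesis for pairwise requirements goes back to [4]. Watanabe and Nakamura [5] solved the augmentation of an existing network for uniform requirements. Frank [6] solved it for pairwise requirements, including degree bounds and node-induced costs. Recent work gives near-linear algorithms for uniform requirements [7] and fixed-parameter algorithms for restricted sets of links [8]. In these problems links are only added. Frank's theorem is the closest earlier result: for requirements of at least two, his problem is the case of ours in which no link may be removed.

Edmonds [9] characterized the degree sequences of $k$-edge-connected simple graphs, and Shook [10] bounded the number of edges that must change to reach such a realization. Degree-preserving rewiring is also a common heuristic for robustness [11]. Bousquet and Mary [12] study rewiring toward a target that is given in advance. We know of no earlier exact polynomial algorithm for the cheapest rewiring that meets pairwise requirements.

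Several ideas below are borrowed. Proposition 1 follows Frank's use of splitting-off [6], and our essential sets generalize the extreme sets of [5]. Tong, Lawler and Vazirani [13] showed that choosing terminals of a flow network in pairs is a matching problem. Bang-Jensen and Jordán [14] showed, for augmentation, that parallel links can be avoided when many links are added. The main new ingredient is Proposition 2.

### B. Organization of the Paper

Section II formulates the problem. Section III proves the flow theorem and derives the optimal strategy. Section IV presents case studies and hardness results, and Section V concludes.

## II. Multi-Layer Network Reconfiguration Formulation

The deployed network is a multigraph $G=(V,E)$ with $n\ge2$ nodes. Departed nodes and failed links have already been deleted, and newly arrived nodes are isolated. A loop contributes two to the degree and represents two idle ports.

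Each pair of nodes has an integer requirement $r(u,v)=r(v,u)$, and $r_{\max}$ is the largest one. A network is *resistant* if every pair $u,v$ stays connected after the loss of any $r(u,v)-1$ links. If node $v$ belongs to a layer that must resist $k_v$ attacks, then
$$r(u,v)=\min(k_u,k_v)+1.$$
With two layers, this is the $(k_1,k_2)$-resistance of [1].

Some links may be declared irremovable. A protected link is represented by $r_{\max}$ irremovable parallel links, so every cut containing it is safe.

A *plan* removes a set $F$ of removable links and creates a multiset $M$ of new links, producing $H=G-F+M$. Let $y(v)=\deg_H(v)-\deg_G(v)$. Given rational removal costs $\gamma(e)\ge0$, rational port costs $w(v)$ and integer bounds $f,g$, the designer solves
$$
\begin{aligned}
\min_{F,M}\quad&\sum_{e\in F}\gamma(e)+\sum_{v\in V}w(v)y(v)\\
\text{s.t.}\quad& f(v)\le y(v)\le g(v)\ \text{ for all }v\in V,\\
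&H\text{ is resistant.}
\end{aligned}\tag{P}
$$
Since $|M|=|F|+\frac12\sum_v y(v)$, a fixed price per new link can be included in $\gamma$ and $w$. The case $f=g=0$ is degree-preserving rewiring. Links are listed individually, so $r$, $f$ and $g$ are written in unary. We make two assumptions:

- **(A1)** $r(u,v)\ge2$ for all pairs.
- **(A2)** $f(v)\ge0$ for all nodes.

For $X\subseteq V$, let $d(X)=d_G(X)$ count the links with exactly one end in $X$. Let $i_F(X)$ count the links of $F$ with both ends in $X$, and write $y(X)=\sum_{v\in X}y(v)$. A set *separates* a pair if it contains exactly one of its two nodes. Let $R(X)$ be the largest requirement of a pair separated by $X$, with $R(\emptyset)=R(V)=0$. Then $H$ is resistant if and only if $d_H(X)\ge R(X)$ for all $X$.

If $e(A,B)$ counts the links between $A$ and $B$, then
$$d(X)+d(Y)\ge d(X\cap Y)+d(X\cup Y),\tag{1}$$
$$d(X)+d(Y)= d(X\setminus Y)+d(Y\setminus X)+2e\big(X\cap Y,\,V\setminus(X\cup Y)\big).\tag{2}$$
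For any $r\ge0$ and any $X,Y$, at least one of the following holds [6]:
$$R(X)+R(Y)\le R(X\cap Y)+R(X\cup Y),\tag{3a}$$
$$R(X)+R(Y)\le R(X\setminus Y)+R(Y\setminus X).\tag{3b}$$

We also use two classical theorems.

***Splitting-off (Mader [15]; see also [6]):*** Let $o$ be a node of positive even degree in a connected multigraph, with no bridge incident to $o$. Then some two links $ou,ov$ can be replaced by a link $uv$ without changing the maximum number of link-disjoint paths between any two nodes other than $o$.

***Generalized matching (Edmonds and Johnson [16]):*** Consider an integer linear program with bounds on its variables, in which the absolute values in each column of the integer constraint matrix sum to at most two. Such a program is solvable in polynomial time.

## III. Analytical Results and Optimal Reconfiguration

We first eliminate the new links from (P). We then replace the remaining cut conditions by a flow and use it to find the optimal plan. Finally, we treat simple networks.

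### A. Conditions on the Removed Links

**Proposition 1.** *Assume (A1). Let $F$ be a set of removable links and let $y\ge0$ be an integer vector. A resistant network $G-F+M$ with degree increments $y$ exists if and only if $y(V)$ is even and*
$$d(X)+2i_F(X)+y(X)\ge R(X)\quad\text{for all }X\subseteq V.\tag{4}$$
*In that case $M$ can be found in polynomial time.*

*Proof.* The new links have $\deg_F(v)+y(v)$ ends at $v$. Hence $y(V)$ is even, and
$$d_H(X)\le d_{G-F}(X)+\sum_{v\in X}\big(\deg_F(v)+y(v)\big)=d(X)+2i_F(X)+y(X).$$
This proves necessity.

Conversely, add to $G-F$ a node $o$ joined to each $v$ by $\deg_F(v)+y(v)$ links. The degree of $o$ is even, and the cut of each $X\subseteq V$ equals the left side of (4). By Menger's theorem, every pair in $V$ has the required number of link-disjoint paths. No bridge is incident to $o$, since its other side would be a set $X\subseteq V$ with a cut of size one. This is excluded by (A1) if $X\ne V$, and by parity if $X=V$. We can therefore apply Mader's theorem repeatedly until $o$ is isolated. Each pair to split is found by trying all pairs and computing maximum flows. ∎

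### B. A Single Flow for All Security Requirements

Consider a directed network with arc capacities, in which every node has a supply and an absorption capacity. We say that it *drains* if some flow within the arc capacities satisfies
$$\text{supply}+\text{inflow}-\text{outflow}\le\text{absorption capacity}\tag{5}$$
at every node. By the max-flow min-cut theorem, it drains if and only if every node set $S$ satisfies
$$\text{supply}(S)\le\text{absorption capacity}(S)+\text{capacity of the arcs leaving }S.\tag{6}$$
For integer data the flow can be chosen integral.

**Proposition 2 (Flow theorem).** *Let $G$ be any multigraph and let $r\ge0$ be any pairwise requirements. One can construct in polynomial time a directed network $N$ with the following properties.*

*(i) It has $O(n(n+|E|))$ nodes and arcs, and its nodes include $V$. All its data are fixed integers or infinite, except for the absorption capacities on $V$.*

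*(ii) For every vector $m\ge0$ on $V$, the network drains with absorption capacities $m(v)$ if and only if*
$$d(X)+m(X)\ge R(X)\quad\text{for all }X\subseteq V.\tag{7}$$

Before proving Proposition 2, we describe the sets that matter in (7).

***Essential sets:*** Let $p(X)=R(X)-d(X)$. A nonempty set $X$ is *essential* if $p(X)>p(Y)$ for every proper subset $Y$, including the empty set. In particular, $V$ is not essential.

If $p(X)>0$, a minimal maximizer of $p$ among the subsets of $X$ is essential. Since $m\ge0$, it suffices to check (7) on essential sets.

If $X$ and $Y$ are essential and intersect, then $p(X)+p(Y)>p(X\setminus Y)+p(Y\setminus X)$. Together with (2), this gives
$$R(X\setminus Y)+R(Y\setminus X)<R(X)+R(Y).\tag{8}$$

Fix a strict total order $\prec$ on unordered node pairs, in which pairs with larger requirements come later. For $\emptyset\ne X\ne V$, let $\pi(X)$ be the last pair separated by $X$. Its requirement is $R(X)$. Its node in $X$ is the *center* $c(X)$, and its other node is denoted by $\bar c(X)$.

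**Lemma 1.** *If $X$ and $Y$ are essential and intersect, then $X\cup Y$ is essential and $\pi(X\cup Y)\in\{\pi(X),\pi(Y)\}$.*

*Proof.* By (8), alternative (3a) holds. With (1), it gives
$$p(X\cup Y)\ge p(X)+p(Y)-p(X\cap Y).$$
Thus any two intersecting essential sets satisfy
$$Y\not\subseteq X\ \Longrightarrow\ p(X\cup Y)>p(X).\tag{9}$$
Let $Z$ be a minimal maximizer of $p$ among the subsets of $X\cup Y$. It is essential, so by (9) it contains each of $X,Y$ that it meets. It meets one of them, hence contains that one, and hence meets the other. Therefore $Z=X\cup Y$.

For the second claim, assume $\pi(X)\succeq\pi(Y)$. Every pair separated by $X\cup Y$ is separated by $X$ or by $Y$. So if $\bar c(X)\notin Y$, then $\pi(X\cup Y)=\pi(X)$.

Otherwise $Y\setminus X$ separates $\pi(X)$, and (8) gives $R(X\setminus Y)<R(Y)$. It follows that $\bar c(Y)\notin X$, since otherwise $X\setminus Y$ would separate $\pi(Y)$. Hence $\pi(X\cup Y)\succeq\pi(Y)$. The center of $X\cup Y$ cannot lie in $X\setminus Y$, since that would give $R(X\setminus Y)\ge R(X\cup Y)\ge R(Y)$. So it lies in $Y$. Then $Y$ separates $\pi(X\cup Y)$, and $\pi(X\cup Y)=\pi(Y)$. ∎

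***Regions:*** Define a family $\mathcal L$ of *regions* recursively. The maximal essential sets are regions. The children of a region $W$ are the maximal members of
$$\{X\subseteq W:\ X\text{ is essential and }\pi(X)\ne\pi(W)\},$$
and they are regions too. By Lemma 1, the maximal essential sets are disjoint, and the children of $W$ are disjoint proper subsets of $W$. Thus any two regions are nested or disjoint, and $|\mathcal L|\le2n$.

An essential set may cut through many regions. The next lemma shows that it then contains their centers.

**Lemma 2.** *Let $X$ be essential and let $W$ be the smallest region containing it. Then $\pi(X)=\pi(W)$. Moreover, $X$ contains the center of every region $W'\subseteq W$ that it meets.*

*Proof.* If $\pi(X)\ne\pi(W)$, then $X$ lies in a child of $W$, which is impossible. So $\pi(X)=\pi(W)$, and $c(W)=c(X)\in X$.

Suppose that a region $W'\subsetneq W$ meets $X$ and that $c(W')\notin X$. Then $W'\setminus X$ separates $\pi(W')$, so (8) gives $R(X\setminus W')<R(X)$. This forces $c(X)\in W'$. Hence $W'$ separates $\pi(W)$. Since $c(W')\ne c(W)$, we obtain
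$$\pi(W')\succ\pi(W)=\pi(X).$$
Therefore $X$ does not separate $\pi(W')$, which means that $\bar c(W')\notin X$. By Lemma 1, $X\cup W'$ is an essential subset of $W$. It separates $\pi(W')$, so $\pi(X\cup W')\ne\pi(W)$. It therefore lies in a child of $W$, contradicting the choice of $W$. ∎

**Lemma 3.** *The family $\mathcal L$ can be computed in polynomial time.*

*Proof.* We first find the maximal essential subsets of a given set $U$. For each $u\in U$ and $v\in V\setminus\{u\}$, a minimum cut computation gives the smallest set $X$ minimizing $d(X)$ subject to $u\in X\subseteq U\setminus\{v\}$. Among these candidates, choose one that maximizes $r(u,v)-d(X)$, breaking ties by smallest cardinality.

If this maximum is not positive, then $U$ has no essential subset. Otherwise $X$ is a smallest maximizer of $p$ among the subsets of $U$. It is therefore essential, and no larger essential subset of $U$ contains it. By Lemma 1, the other maximal essential subsets lie in $U\setminus X$, and we continue there. Taking $U=V$ gives the maximal regions.

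Now let $C$ be a child of $W$. If $c(W)\notin C$, put $v=c(W)$. Otherwise $\pi(C)\succ\pi(W)$, so $\bar c(C)\in W$, and we put $v=\bar c(C)$. In both cases, every set $X$ with $C\subseteq X\subseteq W\setminus\{v\}$ has $\pi(X)\ne\pi(W)$. Hence $C$ is a maximal essential subset of $W\setminus\{v\}$.

To find the children of $W$, we list the maximal essential subsets of $W\setminus\{v\}$ for all $v\in W$. We discard those with $\pi(X)=\pi(W)$ and keep the maximal sets among the rest. ∎

***Construction of $N$:*** Start with the nodes of $V$, where $v$ has absorption capacity $m(v)$.

1. For each region $W$, add a node $s_W$ with supply $R(W)$ and a node $t_W$ with absorption capacity $R(W)$.
2. Replace each non-loop link $uv$ by its own path from $u$ to $v$. The path has one inner node, called a *tap*, for each region that separates $u$ and $v$, in any order. Join consecutive nodes by two opposite arcs of capacity one.
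3. For each region $W$, add arcs of infinite capacity
   - from every tap of $W$ to $t_W$;
   - from $s_W$ to $c(W)$;
   - from $s_W$ to $t_{W'}$, for every region $W'\subsetneq W$ containing $c(W)$.

All other supplies and absorption capacities are zero.

*Proof of Proposition 2.* Part (i) and the running time follow from the construction and Lemma 3. Call a node set of $N$ *closed* if no infinite arc leaves it. Only closed sets matter in (6).

*Suppose that $N$ drains.* Let $X$ be essential, and let $W$ be the smallest region containing it. Let $S$ consist of

- the nodes of $X$ and the taps on links with both ends in $X$;
- the node $s_W$;
- both $s_{W'}$ and $t_{W'}$, for each region $W'\subsetneq W$ that meets $X$.

We check that $S$ is closed. A tap in $S$ belongs to a region that meets $X$ without containing it. Such a region is a proper subset of $W$, so its $t$-node is in $S$. If an $s$-node is in $S$, then the center of its region is in $X$ by Lemma 2. Every smaller region containing that center meets $X$, so its $t$-node is in $S$ too.

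Exactly $d(X)$ unit arcs leave $S$. In (6), the supplies and absorption capacities of the regions $W'\subsetneq W$ cancel. What remains is $R(W)\le m(X)+d(X)$. Since $R(W)=R(X)$, condition (7) holds for every essential set, and hence for every set.

*Suppose that (7) holds.* Let $S$ be closed, and put $X=S\cap V$. Call a region $W$ *active* if $s_W\in S$ and $t_W\notin S$. For an inactive region, the supply in $S$ is at most the absorption capacity in $S$. It therefore suffices to prove
$$\sum_{W\text{ active}}R(W)\le m(X)+\text{number of unit arcs leaving }S.\tag{10}$$

For an active region $W$, obtain $X_W$ from $X\cap W$ by deleting all active regions properly contained in $W$. The sets $X_W$ are pairwise disjoint. The arcs leaving $s_W$ show that $c(W)\in X$ and that $c(W)$ lies in no smaller active region. Thus $c(W)\in X_W\subseteq W$, and (7) gives
$$R(W)\le R(X_W)\le m(X_W)+d(X_W).\tag{11}$$

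Consider a link $uv$ with $u\in X_W$ and $v\notin X_W$. Either $v\notin X$, or some active region separates $u$ and $v$. In the second case, the tap of that region on this link is outside $S$, because $S$ is closed. In both cases, the path of the link, directed from $u$ to $v$, contains an arc leaving $S$.

Each direction of each link is counted for at most one region $W$. Hence at least $\sum_W d(X_W)$ unit arcs leave $S$. Summing (11) over the active regions proves (10). ∎

***Remark:*** Condition (7) can always be tested with a separate flow for each ordered pair of nodes. In that formulation, $m(v)$ appears in many constraints. In $N$ it appears in only one, and the next proof depends on this.

### C. Optimal Strategy and Construction

**Proposition 3 (Optimal reconfiguration).** *Under (A1) and (A2), with parallel links and loops allowed, a deterministic polynomial-time algorithm finds an optimal plan for (P) or reports that none exists.*

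*Proof.* Subdivide each removable link $e$ by a node $z_e$, and give requirement zero to all pairs involving these nodes. Call the result $G^\circ$. Encode $F$ by variables $x_e\in\{0,1\}$, and put
$$m(v)=y(v)\quad(v\in V),\qquad m(z_e)=2x_e.$$
By (A2), $m\ge0$.

Fix $X\subseteq V$, and place each $z_e$ inside or outside the set so as to minimize $d_{G^\circ}+m$. A removable link with both ends in $X$ contributes $\min(2x_e,2)=2x_e$. One with a single end in $X$ contributes one, and one with no end in $X$ contributes zero. The minimum is therefore $d(X)+2i_F(X)+y(X)$. The placement does not affect $R$, so (4) for $G$ is equivalent to (7) for $G^\circ$.

Build the network $N$ of Proposition 2 for $G^\circ$. By Propositions 1 and 2, problem (P) is equivalent to an integer program with the same objective. Its variables are the $x_e$, the $y(v)$ and the arc flows, all within their bounds, together with one further integer $j$. Its constraints are (5) at each node of $N$ and the parity equation
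$$y(V)-2j=0.$$

The columns of this program are as follows.

- An arc flow has one entry $+1$ and one entry $-1$.
- A variable $x_e$ has a single entry $-2$, in the row of $z_e$.
- A variable $y(v)$ has an entry $-1$ in the row of $v$ and an entry $+1$ in the parity equation.
- The variable $j$ has a single entry $-2$.

The Edmonds–Johnson theorem therefore gives optimal $F$ and $y$ in polynomial time. Proposition 1 then constructs the new links. ∎

***Remark:*** The designer may also prescribe the parity of $y(v)$ at any nodes. Substitute $y(v)=2y'(v)$ or $y(v)=2y'(v)+1$, and omit the even term from the parity equation. The column condition still holds. In particular, under (A1), Frank's augmentation problem remains polynomial with parity constraints on the degrees.

### D. Networks Without Parallel Links

In this subsection, a protected link counts as one link when we speak of degrees and simplicity. Without further restrictions, the simple version of (P) is NP-hard, because it contains simplicity-preserving augmentation [17].

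**Proposition 4.** *Assume (A1) and (A2). Let $G$ be simple, let $\deg_G(v)+g(v)\le\Delta$ for all $v$, and put $q=5r_{\max}\Delta^2$.*

*(i) Every feasible plan with at least $q$ new links can be converted in polynomial time into a feasible plan with the same $F$ and $y$ whose network is simple.*

*(ii) For fixed $r_{\max}$ and $\Delta$, problem (P) restricted to simple networks is solvable in polynomial time.*

*Proof.* (i) Write $\rho=r_{\max}$. If $M$ contains a loop at $a$, choose a link $uv\in M$ not incident to $a$, and replace the two links by $au$ and $av$. No cut decreases, and the number of loops falls. So assume that there are no loops.

Suppose that $ab\in M$ is parallel to another link of $H$. Call two links *close* if they share a node or are joined by a link of $H$. A link is close to at most $2\Delta^2$ links. We can therefore greedily choose $J\subseteq M$, consisting of $ab$ and $2\rho$ further links, no two of which are close.

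Let $T$ be the set of the $4\rho+2$ ends of these links, and let $K=H-J$. Define
$$\sigma(X)=d_K(X)+|T\cap X|-R(X)=d_H(X)+2i_J(X)-R(X)\ge2i_J(X).$$
Call $X$ *dangerous* if $a\in X$ and $\sigma(X)\le1$. A dangerous set does not contain $b$. We claim that the dangerous sets together cover at most $3\rho+1$ nodes of $T$.

Let $X$ and $Y$ be dangerous. Their intersection contains $a\in T$, and $K$ still has a link from $a$ to $b\notin X\cup Y$. By (2), alternative (3b) would give $\sigma(X)+\sigma(Y)\ge4$. Hence (3a) holds, and
$$\sigma(X\cap Y)+\sigma(X\cup Y)\le\sigma(X)+\sigma(Y).\tag{12}$$

Let $X_1,\dots,X_h$ be the maximal dangerous sets, with $R(X_1)$ largest. Each contains at most $\rho+1$ nodes of $T$, so we may assume $h\ge2$. By maximality and (12), the intersection of any two of them has $\sigma=0$. Applying (12) to such an intersection and any $X_i$ shows that their union is dangerous, so the intersection lies in $X_i$. Thus all pairwise intersections equal one set $A$, and the sets $P_i=X_i\setminus A$ are disjoint and nonempty.

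For $i\ge2$, inequality (3a) and $R(X_1\cup X_i)\le R(X_1)$ give $R(A)\ge R(X_i)$. Let $e_i$ count the links of $K$ between $A$ and $P_i$. Then
$$1\ge\sigma(X_i)-\sigma(A)\ge d_K(P_i)+|T\cap P_i|-2e_i.$$
Since $d_K(P_i)+|T\cap P_i|\ge R(P_i)\ge2$, we have $e_i\ge1$. Since $d_K(P_i)\ge e_i$, we also have $|T\cap P_i|\le e_i+1\le2e_i$. Finally, $\sum_i e_i\le d_K(A)\le\rho$. The dangerous sets therefore cover at most $(\rho+1)+2\rho$ nodes of $T$, as claimed.

Consequently, some $x\in T\setminus\{a,b\}$ lies in no dangerous set. The network $K+ax$, with no removals and one new port at each node of $T\setminus\{a,x\}$, satisfies (4). Proposition 1 completes it to a resistant network.

This replaces $J$ by a perfect matching of $T$ that does not contain $ab$. Since no two links of $J$ were close, a link of the new matching can be parallel to a link of $K$ only if it recreates a link of $J$. The number of surplus parallel links has therefore fallen. Repeating the step proves (i).

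(ii) A plan with $|M|<q$ also has $|F|<q$, so all such plans can be enumerated. For every other plan, there are $F_0\subseteq F$ and an integer vector $0\le y_0\le y$ with
$$2q\le2|F_0|+y_0(V)\le2q+1.$$
Enumerate these polynomially many pairs, and impose each as lower bounds in the integer program of Proposition 3. Every resulting plan has at least $q$ new links, so (i) makes it simple at the same cost. Return the cheapest feasible simple plan found. ∎

## IV. Case Studies

### A. Resilience of a Multi-Layer Battlefield Network

Suppose that all links are non-protected and removable. The designer wants a resistant network with the fewest links, as in the design $s_0^D$ of [1]. Among all such networks, the designer wants one for which the removal cost from $G$ is smallest.

Let $\ell(v)=R(\{v\})$, and define the degree surplus of $G$ by
$$\varepsilon=\sum_{v\in V}\max\{0,\deg_G(v)-\ell(v)\}.$$

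**Corollary 1.** *Assume (A1), allow parallel links, and let $\Delta\ge1$ bound the degrees of $G$. A minimum-link resistant network of smallest removal cost can be found in time $\Delta^{\varepsilon}$ times a polynomial.*

*Proof.* Every resistant network has degrees at least $\ell$. By Proposition 1, applied to the empty network, every integer vector $d^*\ge\ell$ with even sum is the degree vector of a resistant network. The minimum-link networks therefore have degree vector $\ell$ if $\ell(V)$ is even, and $\ell$ plus a unit vector otherwise. They have no loops.

Try each of these at most $n$ vectors $d^*$. A node with $\deg_G(v)>d^*(v)$ must lose at least $\deg_G(v)-d^*(v)$ of its link ends. Try all of the at most $\Delta^\varepsilon$ choices of these ends, and delete the corresponding links to obtain $G'$. Then apply Proposition 3 to $G'$ with $f=g=d^*-\deg_{G'}$, and add the cost of the deleted links. ∎

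Now start from a minimum-link network with any number of layers, each resisting at least one attack. Let any number of nodes join or leave, any links fail, and any security levels rise. If the most critical layer has at least two nodes afterwards, then no surviving node has a smaller value of $\ell$ than before. Hence $\varepsilon\le1$, and the cheapest return to optimality can be computed in polynomial time.

### B. One Layer Versus Two Layers

For a single layer, the optimum has a simple formula.

**Corollary 2.** *Let $r\equiv k\ge2$, let $G$ have minimum degree at least $k$, and let all links be removable. With parallel links and loops allowed, the least number of links replaced by a degree-preserving plan that makes $G$ resistant is*
$$\max\ \sum_i\left\lceil\frac{k-d(X_i)}2\right\rceil,$$
*where the maximum is over families of disjoint nonempty proper subsets $X_i$ of $V$.*

*Proof.* The lower bound follows from (4). By (8), any two essential sets are nested or disjoint. The degree assumption ensures that each essential set $X$ contains at least $\lceil p(X)/2\rceil$ links.

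Process the essential sets from small to large. At each $X$, add links inside $X$ to $F$ until $i_F(X)\ge\lceil p(X)/2\rceil$. The resulting $F$ satisfies (4). The maximal sets at which a link was added are disjoint, contain all of $F$, and meet their bounds with equality. ∎

With two layers, problem (P) already contains maximum matching in general graphs. Let $Q=(U,A)$ be a simple graph without isolated vertices. Build a network with two critical nodes $z,z'$, a node for each $x\in U$, and two nodes $a,a'$ for each edge $a\in A$. Add the following links.

- For each $x\in U$, add one link $zx$ and $\deg_Q(x)$ links $xz'$.
- For each $a\in A$, add two links $za$, two links $aa'$, and one link from $a$ to each of its ends in $Q$.

One copy of each link $aa'$ is removable at unit cost, and all other links are irremovable. Set $r(z,z')=|U|+2|A|$, and set all other requirements to two. Prescribe $y(z')=2|U|$ and $y=0$ elsewhere, with $w=0$.

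The network is 2-edge-connected and has $2|A|$ link-disjoint paths from $z$ to $z'$. So (4) can fail only for sets that contain $z$ but not $z'$. Identify $F$ with a subset of $A$.

If $F$ does not cover $x\in U$, then the set consisting of $z$, $x$ and all $a,a'$ with $a$ incident to $x$ violates (4) by one. If $F$ covers $U$, send one unit along every link leaving $z$. Each $a\in F$ keeps its two units, and every other $a$ passes one unit to each of its ends. Each $x$ receives at most $\deg_Q(x)$ units and forwards them to $z'$. This flow proves (4), because the two links $aa'$ contribute two to its left side whenever $a\in F$ lies in $X$.

The optimum is thus the minimum size of an edge cover of $Q$, which is $|U|$ minus the maximum size of a matching.

### C. Falling Threat Levels and Layers of Level Zero

**Proposition 5.** *Problem (P) is NP-hard, even with unit removal costs and $w=0$, in each of the following cases:*

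*(i) (A1) holds, but degrees may decrease by one;*

*(ii) (A2) holds, but requirements may take the values one and two.*

*Proof.* Deciding whether a 3-connected cubic graph $G$ is Hamiltonian is NP-complete [18]. Let $G$ have $n$ nodes.

(i) Set $r\equiv2$ and prescribe $y\equiv-1$. The feasible networks are the cycles through all nodes. Hence a plan removing at most $n/2$ links exists if and only if $G$ is Hamiltonian.

(ii) Add $n$ isolated nodes with $y=1$, and prescribe $y=0$ on the old nodes. Set the requirement to two between old nodes and to one for all other pairs. In a feasible network, every new node is a leaf attached to an old node. The old nodes then induce a 2-edge-connected graph with $n$ links, which is a cycle. Conversely, any cycle through the old nodes extends to a feasible network by attaching one leaf to each node. Again, a plan removing at most $n/2$ links exists if and only if $G$ is Hamiltonian. ∎

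In case (i), $G$ is a minimum-link network resisting two attacks, and the target is a minimum-link network resisting one. So the cheapest return to optimality is NP-hard after threat levels fall, although Corollary 1 finds it efficiently after they rise.

## V. Conclusion

We have shown that the cut conditions for augmenting a network to arbitrary pairwise requirements are equivalent to a single flow problem. This gives an exact polynomial algorithm for minimum-cost reconfiguration when security levels are at least one, degrees do not decrease, and parallel links and loops are allowed. Neither of the first two conditions can be removed unless P = NP. Simple networks are covered when levels and degrees are bounded, with an exponent that depends on the bounds. Protected links were kept fixed throughout, and optimizing their placement together with the rewiring is left for future work.

## References

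[1] J. Chen, C. Touati, and Q. Zhu, "Optimal secure multi-layer IoT network design," arXiv:1707.07046.

[2] M. Dziubiński and S. Goyal, "Network design and defence," *Games Econ. Behav.*, vol. 79, 2013.

[3] C. Bravard, L. Charroin, and C. Touati, "Optimal design and defense of networks under link attacks," *J. Math. Econ.*, vol. 68, 2017.

[4] W. Chou and H. Frank, "Survivable communication networks and the terminal capacity matrix," *IEEE Trans. Circuit Theory*, vol. 17, 1970.

[5] T. Watanabe and A. Nakamura, "Edge-connectivity augmentation problems," *J. Comput. Syst. Sci.*, vol. 35, 1987.

[6] A. Frank, "Augmenting graphs to meet edge-connectivity requirements," *SIAM J. Discrete Math.*, vol. 5, 1992.

[7] R. Cen, J. Li, and D. Panigrahi, "Edge connectivity augmentation in near-linear time," arXiv:2205.04636.

[8] T. Korhonen and M. Thorup, "Connectivity augmentation is fixed-parameter tractable," arXiv:2605.11757.

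[9] J. Edmonds, "Existence of $k$-edge connected ordinary graphs with prescribed degrees," *J. Res. Nat. Bur. Standards*, vol. 68B, 1964.

[10] J. M. Shook, "Maximally edge-connected realizations and Kundu's $k$-factor theorem," arXiv:2204.04299.

[11] C. M. Schneider, A. A. Moreira, J. S. Andrade, S. Havlin, and H. J. Herrmann, "Mitigation of malicious attacks on networks," *Proc. Natl. Acad. Sci. USA*, vol. 108, 2011.

[12] N. Bousquet and A. Mary, "Reconfiguration of graphs with connectivity constraints," arXiv:1809.05443.

[13] P. Tong, E. L. Lawler, and V. V. Vazirani, "Solving the weighted parity problem for gammoids by reduction to graphic matching," in *Progress in Combinatorial Optimization*, Academic Press, 1984.

[14] J. Bang-Jensen and T. Jordán, "Edge-connectivity augmentation preserving simplicity," *SIAM J. Discrete Math.*, vol. 11, 1998.

[15] W. Mader, "A reduction method for edge-connectivity in graphs," *Ann. Discrete Math.*, vol. 3, 1978.

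[16] J. Edmonds and E. L. Johnson, "Matching: A well-solved class of integer linear programs," in *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970. See also A. Schrijver, *Combinatorial Optimization*, Springer, 2003, ch. 36.

[17] T. Jordán, "Two NP-complete augmentation problems," preprint, Odense University, 1997.

[18] M. R. Garey, D. S. Johnson, and R. E. Tarjan, "The planar Hamiltonian circuit problem is NP-complete," *SIAM J. Comput.*, vol. 5, 1976.
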